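# Byzantine Gradient Coding in Two-Tier Wireless Edge Networks: A Superpolynomial Worst-Case Barrier and a One-Query Code That Removes It

Claude

*Autonomous unpublished manuscript*

*Abstract*—**With one tier of workers, every data placement that can withstand Byzantine attacks at all can do so with one gradient-sized vector per worker. We ask whether this remains true when devices broadcast to edge servers in overlapping cells and the system contains up to $b_1$ Byzantine devices and $b_2$ Byzantine servers. For zero-error schemes with a single uplink pass, it does not. We give feasible placements on $n$ devices for which every such scheme, linear or not, must transmit enough to determine each of $n^{\Omega(\log n)}$ partial gradients. For linear or smooth real encoders, the worst-case cost is exponential in the network size. We then show that one query on the reliable downlink removes the barrier. For every two-tier topology and every feasible placement, the exact gradient is recovered with $\frac{2b_2+1}{b_1+b_2+1}$ vectors per device and $\frac{2b_1+1}{b_1+b_2+1}$ vectors per server, plus a reply whose length does not depend on the model size. These rates sum to two. They assume that all servers in range hear the same broadcast; otherwise the servers send additional checks.**

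## I. Introduction

Edge networks offer two tiers of computing resources for distributed learning. Devices compute partial gradients, and edge servers (ESs) combine them on the way to a parameter server (PS). Where cells overlap, one transmission reaches several ESs. Nodes of either tier may be Byzantine.

Han, Sohn and Moon [1] introduced this problem and proposed the TiBroco code, whose joint design across cells is worked out for a symmetric ring. A deployed system has an irregular topology that changes as devices move, and its data may already be in place. It needs a code for whichever placement and topology it is given.

With a single tier, such a code exists. Tolerating $b$ Byzantine workers requires $2b+1$ copies of each partition [3], and every such placement admits a code with one vector per worker [4]. We determine what becomes of this principle with two tiers.

**Main contributions.** We require zero error, and $b_1,b_2$ count the Byzantine nodes of the whole system. A placement is *feasible* if the full gradient can be recovered with unlimited communication. A scheme is *one-shot* if it uses a single uplink pass, as in [1]–[6].

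1. *One-shot aggregation can be impossible.* For certain feasible placements of $n^{\Omega(\log n)}$ partitions on $n$ devices, the broadcasts of every one-shot scheme determine each individual partial gradient (Theorem 1). No device is heard by more than two ESs.
2. *For linear or smooth real encoders, the worst-case one-shot cost is exponential* in the number of nodes (Theorem 2). This holds with cells of bounded size and a placement that could withstand a constant factor more Byzantine nodes in both tiers.
3. *One query suffices for every feasible placement.* The PS broadcasts at most $(2b_1+1)(2b_2+1)$ indices. A device message and an ES message then total two vectors, apart from a reply of length independent of the model size (Theorem 3). If a Byzantine device can be heard differently in different cells, the ESs send extra checks.

The lower bounds concern prescribed placements with many partitions. When the placement may be chosen, our code attains the minimum possible computation time.

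**Related works.** Gradient coding originates in [2]. The hierarchical codes of [5], [6] allow heterogeneous placements but use disjoint clusters, each with its own fault budget. Interaction is used in [7], [8] to reduce replication in a single tier, with a PS that computes some gradients itself. Our PS computes none. Cut-set bounds are known not to be tight in general against node adversaries or restricted adversaries [9], [10]. We know of no earlier superpolynomial communication bound for gradient coding against threshold adversaries.

Our code combines generic linear network coding [11], [12] with the fact that broadcasting limits the rank of an error [13]. Resolving a list of candidates by short side information follows [14], and weighting two cut budgets is the idea of [15]. The new point is that, with two tiers, feasibility alone leaves enough room for these tools.

The lower bounds draw on monotone span programs. Theorem 1 uses a disjointness structure of the kind employed by Razborov [16] and Gál [17]; we add a hybrid argument that removes linearity. Theorem 2 adapts the rank method of [16], [18], using parity polynomials as in [19] and a dimension count as in [20]. Its network is inspired by Feige's reduction to dense subgraphs [21].

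**Notations.** We write $[n]=\{1,\dots,n\}$. The model size is $d$, and a message of $cd$ real numbers counts as $c$ *vectors*.

## II. Coded Distributed Learning over Two Tiers

### A. Background: Network and Attack Model

There are $n$ devices and $L$ ESs. Device $u$ is heard by a set $\Gamma(u)$ of ESs, and $\Delta=\max_u|\Gamma(u)|$. A device heard by a single ES is *private*. The data has $k$ partitions. Partition $j$ is stored at a set $H_j$ of devices and ESs, its *holders*, which compute its gradient $\mathbf g_j\in\mathbb R^d$. The input $\mathbf g=(\mathbf g_1,\dots,\mathbf g_k)$ is arbitrary.

A set of nodes is *admissible* if it has at most $b_1$ devices and at most $b_2$ ESs. During an iteration, an omniscient adversary chooses the transmissions of one admissible set. Unless stated otherwise, all ESs in $\Gamma(u)$ hear the same message from $u$. The PS must output $\sum_j\mathbf g_j$ for every input and every attack.

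In a *one-shot scheme*, device $u$ broadcasts a fixed-length message $f_u(\mathbf g)$ that depends only on the gradients it holds. Each ES then sends the PS a function of what it heard and holds. The scheme is *smooth* if all $f_u$ are continuously differentiable on a common nonempty open set of inputs. Linear and polynomial encoders are smooth. The ESs and the PS are unrestricted.

A *query* is a broadcast by the PS on the reliable downlink that distributes the model. It is followed by another uplink pass, the *reply*.

### B. Feasible Placements

A *route* of partition $j$ is either a pair $(u,e)$ with $u\in H_j$ and $e\in\Gamma(u)$, or a single ES $e\in H_j$. A set $B$ of devices and a set $S$ of ESs *cut* $j$ if $B\cup S$ meets all its routes.

**Definition 1.** *A placement is $(b_1,b_2)$-feasible if no pair $(B,S)$ with $|B|\le 2b_1$ and $|S|\le 2b_2$ cuts a partition.*

The next two statements adapt the classical connectivity argument [22].

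**Lemma 1.** *Consider a one-shot scheme, and let $|B|\le2b_1$ and $|S|\le2b_2$. Suppose that $\mathbf g$ and $\mathbf g'$ agree on the partitions held by ESs outside $S$, and that $f_u(\mathbf g)=f_u(\mathbf g')$ for every device $u\notin B$ heard outside $S$. Then $\sum_j\mathbf g_j=\sum_j\mathbf g'_j$.*

*Proof:* Split $B\cup S$ into disjoint admissible sets $A$ and $A'$. Consider one execution with input $\mathbf g$ and Byzantine set $A$, and another with input $\mathbf g'$ and Byzantine set $A'$. Each Byzantine node sends what it sends honestly in the other execution. Taking the transmissions in time order shows that this is well defined. The ESs outside $S$ have identical views, and those in $S$ send identical messages. The PS therefore gives the same output. ■

**Proposition 1.** *With unlimited communication, and with or without queries, exact recovery is possible if and only if the placement is feasible.*

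*Proof:* Suppose that $(B,S)$ as in Definition 1 cuts $j$. Run the two executions above on inputs that differ only in $\mathbf g_j$. Partition $j$ is held neither by an ES outside $S$ nor by a device outside $B$ that such an ES hears. By induction over the passes, the PS has the same view in both executions, so it errs in one.

For the converse, use the *uncoded scheme*: every holder sends every gradient separately, and the ESs forward everything. The PS obtains one report of $\mathbf g_j$ per route. It accepts a value if some admissible set meets all routes whose reports differ from that value. The true value is accepted. If two values were accepted, the union of their admissible sets would cut $j$. ■

The uncoded scheme remains correct if Byzantine devices are heard differently by different ESs. Testing a value takes at most $2^{b_1+b_2}$ branches, since each route has at most two nodes.

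## III. Fundamental Limits and Code Construction

### A. Lower Bounds for One-Shot Schemes

Both constructions store data only at devices, which are of two kinds. *Anchors* hold every partition and determine which sets of ESs the adversary can exploit. *Probes* are private devices that hold some partitions, and they are forced to send long messages.

**Theorem 1.** *For every even $w\ge2$ there are budgets $b_1,b_2$, a network with $\Delta=2$, $L=4^{w+o(w)}$ and $n\le 2L^2+L$, and a feasible placement of*
$$k=(2^w-1)^w=L^{(1/4-o(1))\log_2L}$$
*partitions with the following property. In every one-shot scheme, the honest broadcasts of a fixed set of at most $L$ devices determine all of $\mathbf g_1,\dots,\mathbf g_k$.*

*This also holds when the gradients range over any subset $\mathcal G\ni0$ of an abelian group. Thus some device sends at least $(k/L)\log_2|\mathcal G|$ bits if $\mathcal G$ is finite, and at least $k/L$ vectors if $\mathcal G=\mathbb R^d$ and the device encoders are continuous.*

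*Proof:* Let $\Sigma=\{0,\dots,2^w-1\}$, and identify a word $x\in\Sigma^w$ with the set $\{(i,x_i):i\in[w]\}$. Index the partitions by the words $y\in(\Sigma\setminus\{0\})^w$.

Put $p=2w^24^w$. There are sets $Q_1,\dots,Q_p\subseteq[w]\times\Sigma$ such that
$$x\cap y=\emptyset\ \Longrightarrow\ x\subseteq Q_s\text{ and }y\cap Q_s=\emptyset\text{ for some }s.\tag{1}$$
Indeed, a uniformly random set serves a given disjoint pair with probability $4^{-w}$. Hence $p$ independent sets fail for some pair with probability at most $2^{2w^2}e^{-2w^2}<1$.

*The graph.* Take $\kappa=w+p$ groups of vertices: a group $\{(i,a):a\in\Sigma\}$ for each $i\in[w]$, and a group $\{\langle s,l\rangle:0\le l\le w\}$ for each $s\in[p]$. Join two vertices when they lie in different groups, with two exceptions:

- $\langle s,0\rangle$ is not joined to $(i,a)$ if $(i,a)\notin Q_s$;
- $\langle s,i\rangle$ is not joined to $(i,a)$ if $(i,a)\in Q_s$.

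A $\kappa$-clique has one vertex in each group, so it spells a word $x$. It contains $\langle s,0\rangle$ exactly when $x\subseteq Q_s$. Every $x$ is spelled by some $\kappa$-clique: when $x\not\subseteq Q_s$, choose $\langle s,i\rangle$ with $(i,x_i)\notin Q_s$.

*The network.* The ESs are the $L=w2^w+(w+1)p$ vertices. For each edge, create two anchors heard by its endpoints. Add private anchors until each ES hears exactly $2L$ anchors. Give ES $(i,a)$ a probe holding $\{y:y_i=a\}$, and give ES $\langle s,0\rangle$ a probe holding $\{y:y\cap Q_s=\emptyset\}$. Set
$$b_1=L\kappa-\binom\kappa2,\qquad b_2=\frac{L-\kappa}2,$$
where $b_2$ is an integer because $w$ is even.

Let $U$ be a $\kappa$-clique spelling $x$. By (1), the probes in $U$ divide the partitions as follows.

(∗) If $y\cap x=\emptyset$, then $y$ is held by a probe at some $\langle s,0\rangle\in U$ and by no probe at any $(i,x_i)$. Otherwise $y$ is held by a probe at some $(i,x_i)$ and by no probe at any $\langle s,0\rangle\in U$.

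A set of $\kappa$ ESs spanning $m$ edges hears $2L\kappa-2m$ anchors. This exceeds $2b_1$ unless the set is a clique. A clique hears exactly $2b_1$ anchors and, by (∗), a further holder of every partition. The placement is therefore feasible.

Apply Lemma 1 with $S$ the complement of $U$ and $B$ the anchors heard by $U$. It shows that the messages of the probes in $U$ determine the sum.

*The hybrid input.* Suppose that $\mathbf g$ and $\mathbf g'$ produce the same messages at all the probes $\langle s,0\rangle$. Fix $x$ and a clique $U$ spelling it. In both inputs, replace by zero the gradient of every $y$ that meets $x$. By (∗), this leaves the messages of the probes $\langle s,0\rangle\in U$ unchanged, while the other probes in $U$ now see only zeros. The two modified inputs thus have equal sums, so
$$\sum_{y:\,y\cap x=\emptyset}(\mathbf g_y-\mathbf g'_y)=0\qquad\text{for every }x\in\Sigma^w.\tag{2}$$

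Fix a partition $z$. For $J\subseteq[w]$, let $x^J$ equal $z$ on $J$ and $0$ elsewhere. Then
$$\sum_{J\subseteq[w]}(-1)^{|J|}\,\mathbb 1[y\cap x^J=\emptyset]=\prod_{i=1}^w\big(1-\mathbb 1[y_i\ne z_i]\big)=\mathbb 1[y=z].$$
The same signed combination of the equations (2) gives $\mathbf g_z=\mathbf g'_z$. Hence the messages of these $p$ probes form an injective function of $\mathbf g$. The bound in bits follows by counting, and the bound in vectors by invariance of domain. ■

For smooth encoders the barrier is exponential, and it persists away from the feasibility threshold.

**Theorem 2.** *There is $\varepsilon>0$ such that, for every large multiple $N$ of four, there are budgets $b_1,b_2=\Theta(N)$, a network and a placement of $2^N$ partitions with these properties:*

1. *There are $\Theta(N)$ nodes, $\Delta=2$, and each ES hears $O(1)$ devices.*
2. *The placement is $(\lfloor(1+\varepsilon)b_1\rfloor,\lfloor(1+\varepsilon)b_2\rfloor)$-feasible.*
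3. *In every smooth one-shot scheme for the budgets $(b_1,b_2)$, some device sends at least $2^{\varepsilon N}$ vectors.*

The exponent has the right order. After merging partitions with equal holder sets, the uncoded scheme uses at most $2^{n+L}$ vectors per device.

The proof uses parity equations in $y\in\{\pm1\}^N$. An *equation* $e$ consists of a three-element subset of $[N]$, also written $e$, and a sign $\sigma_e$. It is satisfied if $\prod_{v\in e}y_v=\sigma_e$. For a system $\Phi$, let $\Phi[X]$ consist of its equations contained in $X\subseteq[N]$. For $I\subseteq\Phi$, let $\partial I$ be the set of variables that occur an odd number of times in $I$.

**Lemma 2.** *Let $K=10^5$ and $D=10^{10}$. There is $\delta>0$ such that, for all large even $N$, some system $\Phi$ of at most $KN$ equations satisfies the following.*

*(a) Each variable occurs in at most $D$ equations.*

*(b) $|\Phi[X]|\ge0.11KN$ whenever $|X|=N/2$.*

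*(c) If $|X|\le0.55N$, no $y$ satisfies more than $0.09KN$ equations of $\Phi[X]$.*

*(d) $|\partial I|\ge|I|/5$ whenever $|I|\le\delta N$.*

*Proof:* Draw $KN$ equations uniformly and independently. For fixed $X$ and $y$, an equation is counted in (b) with probability $1/8-o(1)$, and in (c) with probability at most $0.55^3/2<0.084$. By Hoeffding's inequality, a deviation of $0.005KN$ from the mean has probability at most $2e^{-5N}$. There are at most $4^N$ pairs $(X,y)$. So with probability $1-o(1)$, (c) holds and (b) holds with $0.119$ in place of $0.11$.

Part (d) is the usual expansion estimate [23]. The probability that some $i$ equations involve at most $1.6i$ variables is at most
$$\binom{KN}{i}\binom{N}{\lfloor1.6i\rfloor}\Big(\frac{1.6i}N\Big)^{3i}\le\big(C(i/N)^{0.4}\big)^i$$
for a constant $C\ge1$. If $C\delta^{0.4}\le1/2$, the sum over $1\le i\le\delta N$ is $o(1)$. When $i$ equations involve more than $1.6i$ variables, at least $3.2i-3i=i/5$ of those variables occur exactly once.

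Finally, delete every equation that meets at least $D$ others. An equation meets at most $9K$ others on average, so it is deleted with probability below $10^{-4}$. With probability at least $0.9$, at most $0.001KN$ equations are deleted. This gives (a) and preserves (b)–(d). ■

*Proof of Theorem 2:* *The network.* Create one ES for each variable and one for each equation of $\Phi$. Whenever $v\in e$, create an anchor heard by $v$ and $e$. Add private anchors until each variable ES hears exactly $D+1$ anchors. Give each equation ES $D$ private anchors and one probe. Index the partitions by $y\in\{\pm1\}^N$. The probe of $e$ holds those $y$ that violate $e$.

Let $U=X\cup F$ consist of variables $X$ and equations $F$. The number of holders of $y$ heard by $U$ is
$$h_y(U)=D|U|+|X|+\sum_{e\in F}|e\setminus X|+\#\{e\in F:\ y\text{ violates }e\}.\tag{3}$$
The first three terms count anchors. Choose $\kappa\in\{0.1KN,\,0.1KN+1\}$ with $L-\kappa$ even, and put
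$$2b_1=D\kappa+N/2,\qquad 2b_2=L-\kappa,\qquad\tau=\lfloor N/(100D)\rfloor.$$
Both budgets are $\Theta(N)$, since $0.11KN\le L\le(K+1)N$. Property 1 is clear.

*Feasibility.* Let $|U|=\kappa-2\tau$. The last three terms of (3) total at least $0.55N$. This is immediate if $|X|>0.55N$. Otherwise (c) shows that they total at least $|U|-0.09KN>0.55N$. Therefore
$$h_y(U)\ge D\kappa-0.02N+0.55N>2(b_1+\tau).$$
The placement is $(b_1+\tau,b_2+\tau)$-feasible, which gives property 2 for small $\varepsilon$.

*Probes that determine the sum.* Let $|X|=N/2$. By (b), there is $F\subseteq\Phi[X]$ with $|X\cup F|=\kappa$. By (3), these ESs hear exactly $2b_1$ anchors. Lemma 1 shows that the probe messages $f_X=(f_e)_{e\in\Phi[X]}$ determine the sum.

*Linearization.* Start with the open set on which the encoders are $C^1$. For each $X$ in turn, restrict to the nonempty open subset on which the Jacobian of $f_X$ has its largest rank. Fix a point of the resulting set.

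Let $c_e$ be the length of $f_e$, and let $V_e$ be the row space of its Jacobian at this point. View the elements of $V_e$ as functions $\{\pm1\}^N\to\mathbb R^d$. Then $\dim V_e\le c_e$, and each such function vanishes at every $y$ that satisfies $e$.

By the constant rank theorem, the fiber of $f_X$ is locally a manifold whose tangent space is the kernel of the Jacobian. The sum is constant on this fiber, so its derivative vanishes on that kernel. Equivalently,
$$\text{every constant function }\mathbf a\in\mathbb R^d\text{ lies in }\sum_{e\in\Phi[X]}V_e.\tag{4}$$

*Dimension count.* Write $\chi_X(y)=\prod_{v\in X}y_v$ and $\psi_I=\prod_{e\in I}\sigma_e\chi_e$. With $t=\lfloor\delta N\rfloor$, define
$$p_X=\chi_X\sum_{I\subseteq\Phi[X],\ |I|\le t}\psi_I.$$
The term indexed by $I$ is $\pm\chi_{X\setminus\partial I}$. By (d), its degree is at most $N/2-|I|/5$. Thus $p_X$ is $\chi_X$ plus terms of lower degree, and the $\binom N{N/2}$ functions $p_X$ are linearly independent.

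Let $\mathcal L$ be the space of multilinear polynomials of degree at most $N/2-t/5$. Suppose that $y$ violates $e\in\Phi[X]$. Then $\psi_{I\cup\{e\}}(y)=-\psi_I(y)$ for $e\notin I$. All terms of $p_X(y)$ cancel in pairs, except those with $|I|=t$ and $e\notin I$. So $p_X$ agrees with a member of $\mathcal L$ wherever a function in $V_e$ can be nonzero.

Multiplying (4) by $p_X$ now places $p_X\mathbf a$ in the span of the products $\ell\mathbf v$, where $\ell\in\mathcal L$ and $\mathbf v\in\sum_{e\in\Phi}V_e$. This span does not depend on $X$. Hence
$$d\binom N{N/2}\le\dim\mathcal L\cdot\sum_{e\in\Phi}c_e.$$
We have $\binom N{N/2}\ge2^N/(N+1)$, and Hoeffding's inequality gives $\dim\mathcal L\le2^N\exp(-2t^2/(25N))$. It follows that
$$\max_e\frac{c_e}d\ge\frac{\exp(2t^2/(25N))}{KN(N+1)}\ge2^{\varepsilon N}$$
for small $\varepsilon$ and large $N$. ■

Neither barrier depends on some device storing the whole dataset. With $r$ copies of all devices and partitions, each device holds at most a fraction $1/r$ of the data. Fixing the gradients of all copies but one gives the same bounds.

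### B. A Coding Scheme for Every Feasible Placement

**Theorem 3.** *Consider any two-tier network and any $(b_1,b_2)$-feasible placement. Let $q=(2b_1+1)(2b_2+1)$ and $R=b_1+b_2+1$, and pad $d$ to a multiple of $R$. There is a deterministic zero-error scheme with one query such that:*

1. *In the first pass, each device sends $(2b_2+1)/R$ vectors and each ES sends $(2b_1+1)/R$ vectors.*
2. *The query consists of at most $q$ indices.*
3. *In the reply, each holder sends at most $qR$ scalars per partition it holds, and the ESs forward them.*

Steps 1–3 below use general parameters, which we reuse later. Let $c_1,c_2,q$ be positive integers such that
$$c_1|B|+c_2|S|\ge q\quad\text{whenever }(B,S)\text{ cuts a partition}.\tag{5}$$
Let $t_1,t_2\ge0$ be integers with $R=q-t_1c_1-t_2c_2\ge1$. Arrange $\mathbf g_j$ as an $R\times(d/R)$ matrix $\mathbf G_j$, and put $\mathbf G=\sum_j\mathbf G_j$.

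**Step 1. Design of the combining matrices.** Give each ES $e$ a $q\times c_2$ matrix $\mathbf P_e$, and each link $(u,e)$ a $c_2\times c_1$ matrix $\mathbf M_{eu}$. For a device $u$, define $\mathbf P_u=\sum_{e\in\Gamma(u)}\mathbf P_e\mathbf M_{eu}$. We choose the entries so that
$$\operatorname{rank}\,[\mathbf P_v]_{v\in H_j}=q\qquad\text{for every }j.\tag{6}$$

To see that this is possible, fix $j$. By (5) and the integral max-flow min-cut theorem, there is a list of $q$ routes of $j$ that uses each device at most $c_1$ times and each ES at most $c_2$ times. Give route $i$ an index $\beta_i\in[c_2]$ at its ES and, if it has a device, an index $\alpha_i\in[c_1]$ there. Routes through the same node receive different indices.

For each route $i$, set column $\beta_i$ of its $\mathbf P_e$ to the $i$-th unit vector. If the route has a device, set entry $(\beta_i,\alpha_i)$ of its $\mathbf M_{eu}$ to one. Set all other entries to zero. Every unit vector is then a column of $[\mathbf P_v]_{v\in H_j}$. So for each $j$, some $q\times q$ minor is a nonzero polynomial in the entries. A generic choice makes all $k$ minors nonzero.

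**Step 2. Design of the signal space.** Let $A$ contain at most $t_1$ devices and at most $t_2$ ESs. The column space of $[\mathbf P_v]_{v\in A}$ has dimension at most $q-R$. Choose a generic $q\times R$ matrix $\mathbf W$. It has rank $R$, and its column space meets each of these finitely many spaces only in zero. For every such $A$, there is therefore a matrix $\mathbf\Lambda_A$ with
$$\mathbf\Lambda_A\mathbf W=\mathbf I,\qquad\mathbf\Lambda_A\mathbf P_v=\mathbf 0\quad(v\in A).$$

**Step 3. Encoding.** By (6), there are matrices $\mathbf C_{vj}$ with $\sum_{v\in H_j}\mathbf P_v\mathbf C_{vj}=\mathbf W$. Device $u$ and ES $e$ send
$$\mathbf X_u=\sum_{j:\,u\in H_j}\mathbf C_{uj}\mathbf G_j,\qquad
\mathbf X_e=\sum_{u:\,e\in\Gamma(u)}\mathbf M_{eu}\mathbf X_u+\sum_{j:\,e\in H_j}\mathbf C_{ej}\mathbf G_j,$$
where the ES uses the messages it actually hears. These are $c_1/R$ and $c_2/R$ vectors, respectively. The PS forms $\mathbf Y=\sum_e\mathbf P_e\mathbf X_e$.

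Suppose that every Byzantine node lies in $A$, and that node $v$ adds an error $\mathbf E_v$ to its prescribed message. Then
$$\mathbf Y=\mathbf W\mathbf G+\sum_{v\in A}\mathbf P_v\mathbf E_v,\qquad\text{so}\qquad\mathbf G=\mathbf\Lambda_A\mathbf Y.\tag{7}$$

**Step 4. Query and decoding.** The PS selects a set $J$ of at most $q$ columns that span the column space of $\mathbf Y$, and computes $\mathbf T$ with $\mathbf Y=\mathbf Y_J\mathbf T$. It broadcasts $J$. The network runs the uncoded scheme of Proposition 1 on the columns $J$ of the matrices $\mathbf G_j$. The PS learns $\mathbf G_J$ exactly and outputs $\mathbf G_J\mathbf T$.

*Proof of Theorem 3:* Take $c_1=2b_2+1$, $c_2=2b_1+1$ and $(t_1,t_2)=(b_1,b_2)$. By feasibility, a cut has at least $2b_1+1$ devices or at least $2b_2+1$ ESs. Hence (5) holds with $q=c_1c_2$. Moreover,
$$q-b_1(2b_2+1)-b_2(2b_1+1)=b_1+b_2+1=R.$$
Let $A$ be the true Byzantine set, which the PS does not need to identify. By (7),
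$$\mathbf G_J\mathbf T=\mathbf\Lambda_A\mathbf Y_J\mathbf T=\mathbf\Lambda_A\mathbf Y=\mathbf G.$$
The columns $J$ of each $\mathbf G_j$ contain at most $qR$ scalars. ■

The construction also works over every sufficiently large finite field. Next we drop the assumption that a corrupted broadcast is heard consistently.

**Proposition 2.** *Let $\Delta\ge2$, and allow a Byzantine device to be heard differently by different ESs. The scheme remains exact if each ES sends fewer than $(b_2+\Delta-1)(2b_2+1)$ additional vectors. The first-pass device messages are unchanged, and the number of queried columns remains bounded independently of $d$.*

*Proof:* Assign distinct numbers $\theta_e$ to the ESs and $\eta_u$ to the devices. Let $\mathbf X_{eu}$ be what $e$ hears from $u$. For $0\le a\le b_2+\Delta-2$ and $0\le l<b_1$, ES $e$ also sends
$$\sum_{u:\,e\in\Gamma(u)}\ \sum_{e'\in\Gamma(u)}(\theta_e-\theta_{e'})\,\theta_{e'}^a\,\eta_u^l\,\mathbf X_{eu}.$$
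These checks cost $b_1(b_2+\Delta-1)(2b_2+1)/R$ vectors, and $b_1<R$.

Let $\phi$ and $\rho$ be polynomials of degrees at most $b_2+\Delta-2$ and $b_1-1$, with $\phi$ vanishing at the Byzantine ESs. A linear combination of the honest checks equals
$$\sum_u\rho(\eta_u)\sum_{e,e'\in\Gamma(u)}\phi(\theta_e)\phi(\theta_{e'})(\theta_e-\theta_{e'})\mathbf X_{eu}.\tag{8}$$
Honest devices contribute zero by antisymmetry.

Fix a Byzantine device $u$ and two honest ESs $e_1,e_2\in\Gamma(u)$. Place the roots of $\rho$ at the other Byzantine devices. Place the roots of $\phi$ at the Byzantine ESs and at $\Gamma(u)\setminus\{e_1,e_2\}$. Then (8) is a nonzero multiple of $\mathbf X_{e_1u}-\mathbf X_{e_2u}$.

Subtracting left multiples of these differences turns $\mathbf Y$ into the matrix produced by an attack with consistent broadcasts. Let $\tilde{\mathbf Y}$ stack $\mathbf Y$ and all received checks. By (7), $\mathbf G=\mathbf\Lambda\tilde{\mathbf Y}$ for some $\mathbf\Lambda$. Step 4 now applies to $\tilde{\mathbf Y}$, whose number of rows does not depend on $d$. ■

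Steps 1–3 also show that the barrier requires Byzantine devices, Byzantine ESs and overlap together. They show too that the factor $1+\varepsilon$ in Theorem 2 cannot be raised to two.

**Corollary 1.** *With consistent broadcasts, a feasible placement has a one-shot scheme with linear encoders in each of these cases:*

1. *If $b_1b_2=0$, with $2b_2+1$ vectors per device and $2b_1+1$ per ES.*
2. *If $\Delta=1$, with at most $2b_1+1$ vectors per device and $(b_1+1)(2b_1+1)$ per ES.*
3. *If the placement is $(2b_1,2b_2)$-feasible, with device and ES rates that sum to two vectors.*

*Proof:* Take $(t_1,t_2)=(2b_1,2b_2)$. Any two admissible sets lie in a common set $A$, so by (7) the matrix $\mathbf Y$ determines $\mathbf G$.

In case 1, the values of $c_1,c_2,q$ from Theorem 3 give $R=1-4b_1b_2=1$. In case 3, take $c_1=4b_2+1$, $c_2=4b_1+1$ and $q=c_1c_2$. Then $R=2b_1+2b_2+1=(c_1+c_2)/2$.

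In case 2, fix $j$. Let $m_e$ be the number of its device holders in cell $e$, capped at $2b_1+1$, and set $m_e=2b_1+1$ if $e\in H_j$. By feasibility, the values left after removing the $2b_2$ largest sum to at least $2b_1+1$. Let $\ell$ be the largest remaining value. For $(c_1,c_2)=(1,\ell)$, every cut of $j$ has weight at least
$$\sum_e\min(m_e,\ell)\ge2b_2\ell+2b_1+1.$$
Taking the right side as $q$ gives $R=1$. Group the partitions by $\ell\in[2b_1+1]$ and run one code per group. ■

### C. Optimal Load Allocation

Suppose now that the placement can be chosen. Treat the data as divisible, with total size one, and let node $v$ process $s_v$ units per second. Let $\mathcal H$ be the family of feasible holder sets, assumed nonempty.

**Corollary 2.** *Among all schemes that compute on a placement fixed in advance, the minimum computation time is*
$$\min\Big\{T:\ x_H\ge0,\ \sum_{H\in\mathcal H}x_H=1,\ \sum_{H\ni v}x_H\le s_vT\ \text{ for all }v\Big\}.\tag{9}$$
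*The scheme of Theorem 3 attains it with at most $n+L$ partitions.*

*Proof:* Let $x_H$ be the amount of data with holder set $H$. By Proposition 1, only sets in $\mathcal H$ can be used, so (9) is a lower bound. Apart from nonnegativity there are $n+L+1$ constraints. A basic optimal solution has at most that many nonzero variables, one of which is $T$. Apply Theorem 3 to its placement. ■

The program may have exponentially many variables, and we do not claim that it can be solved efficiently.

## IV. Example: A Ring of Four Cells

Consider the network used in the experiments of [1]. Four cells form a ring, with three private devices per cell and three devices in each overlap. Let $b_1=b_2=1$, and let the ESs store no data. TiBroco gives each device $1/4$ of the data.

Form five disjoint groups instead. Group 0 takes one device from each overlap. Group $i\in[4]$ takes one device from each of the two overlaps of cell $i$, and one private device from each of the other three cells. Any two ESs together hear at least three members of every group. Giving each group $1/5$ of the data is therefore feasible. It is also optimal, because two adjacent ESs hear only 15 devices and these must hold three copies of everything.

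Theorem 3 has $q=9$ and $R=3$ here, so every node sends exactly one vector in the first pass. The reply has at most 27 scalars per device and 243 per ES. The ResNet18 model trained in [1] has more than $10^7$ parameters.

The load $1/5$ is below the bound of [1, Theorem 1]. The proof of that bound requires each ES to correct $b_1$ device errors by itself. This protects against $b_1$ Byzantine devices in every cell at once, which is more than a system-wide budget demands.

## V. Conclusion

In a two-tier network with overlapping cells, a feasible placement need not admit an efficient zero-error one-shot code. The worst-case cost is superpolynomial for arbitrary encoders over finite alphabets, and exponential for smooth real encoders. With consistent broadcasts and one query, every feasible placement can be served at rates that sum to two vectors, plus a reply independent of the model size.

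Three questions remain open. We do not know whether the exponential bound holds for arbitrary encoders. The feasibility margin at which one-shot coding becomes efficient lies between $1+\varepsilon$ and $2$ for smooth encoders, and its exact value is unknown. Finally, our weighting leaves no spare dimension for a third Byzantine tier, so it is open whether one query suffices there.
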